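# Root-n modes of variation for multivariate distributions through Wasserstein slicing

Claude

*Autonomous unpublished manuscript*

## Abstract

Samples of multivariate densities can be analyzed by slicing each density, passing to log quantile densities and applying functional principal component analysis. For the resulting modes of variation, Chen and Müller obtained the rate $\tau^p n^{-1/2}$ from $n$ densities in dimension $p$, where $\tau$ is a frequency cutoff and each density supplies $N\gg n^{1+p/4}$ observations. We show that their boundedness assumption cannot hold for this transformation and develop a theory without it. With a bias-corrected estimator and an inverse that needs no cutoff, the modes converge in sliced Wasserstein distance at the rate $n^{-1/2}+(\log N/N)^{2\kappa/(2\kappa+p)}$, for densities with $\kappa\ge p/2$ derivatives on any convex body. At the smoothness assumed previously, $N\ge n^{3/4}$ therefore gives the root-$n$ rate in every dimension. For the original regularized modes, $\tau^p$ is reduced to $\tau^{(p-1)/2}$ under a nondegeneracy condition. The number of modes may grow without conditions on the eigenfunctions. For the first cutoff-free mode, the dependence on $n$ and on the eigenvalue gap is minimax optimal.

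## 1 Introduction

When the data objects are probability densities, linear principal component analysis leaves the space in which the data live. A remedy is to map the densities to a Hilbert space, compute modes of variation there and map these back. Petersen and Müller [12] did this for univariate densities with the log quantile density transformation. Chen and Müller [7] combined it with the Radon transform and the regularized inverse of [6], which gives the Radon log quantile density (RLQD) transformation for densities on a convex set in $\mathbb R^p$.

The main theorem of [7] bounds the sliced Wasserstein error of the first $K$ modes by $O_p(\tau^p n^{-1/2})$ for fixed $K$. For growing $K$, subject to a growth restriction, the bound is
$$O_p\Big(\tau^p\max_{k\le K}\big\{e^{6\|\gamma_k\|_\infty}\|\partial_s\gamma_k\|_\infty\big\}\,\sigma_K^{-1}n^{-1/2}\Big),\tag{1}$$
where $\gamma_k$ are the eigenfunctions and $\sigma_K$ is the smallest relevant eigenvalue gap. The densities must have $\kappa\ge p+1$ derivatives, and each must supply $N\gtrsim n^{\varsigma}$ observations for some $\varsigma>1+p/4$. The transformed densities are also assumed to be bounded. This fails for the RLQD transformation, because almost every slice vanishes at the ends of its support (Proposition 1).

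Later work on two-level sampling concerns other representations. Gachon, Bigot and Cazelles [8] bound the covariance error for a general Hilbert space embedding by $n^{-1/2}$ plus the error of estimating a single embedded distribution. Bourarach, Heck and Patilea [5] determine minimax rates for the mean and covariance of univariate quantile functions. They attain the root-$n$ rate with $N\ll n$ for smooth densities bounded away from zero, a class that excludes Radon slices. Xie and Ogden [17] study bias correction in scalar-on-density regression. None of these results covers RLQD modes.

Our goal is to improve the dependence on $\tau$, $N$ and $K$ in (1), starting from assumptions on the densities rather than on their transforms. We introduce an exact inverse for which no factor in $\tau$ arises, and we lower the power of $\tau$ for the inverse used in [7]. A bias correction reduces the sampling requirement to $N/\log N\gtrsim n^{1/2+p/(4\kappa)}$. The eigenfunction factor and the growth restriction on $K$ are removed.

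Several ingredients have precedents. One-step corrections with sample splitting are classical for functionals of a density [2, 3], and their combination with undersmoothing is studied in [10]. Our spectral argument adapts the relative perturbation method of [9, 16]. Hilbert norm comparisons for transport distances appear in [11, 13], and variational reconstruction from slices in [1]. The main new step is a second-order expansion of the RLQD transformation that holds up to the boundary of an arbitrary convex body. Its remainder is small only in a weak norm, and we show that this norm controls both the principal components and the inverse map.

## 2 Preliminaries

### 2.1 Density Slicing

Let $p\ge2$, and let $d\theta$ be the uniform probability measure on the unit sphere $\Theta$, whose area is $|\Theta|$. The Radon transform $\mathcal Rf(\theta,z)$ is the integral of $f$ over the hyperplane $\langle x,\theta\rangle=z$. With $\mathcal J$ the Fourier transform in $z$, filtered back-projection with cutoff $\tau\ge1$ is
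$$\check{\mathcal R}_\tau^{-1}\phi(x)=\frac{|\Theta|}{2(2\pi)^p}\int_\Theta\int_{|v|\le\tau}\mathcal J\phi(\theta,v)\,e^{iv\langle\theta,x\rangle}|v|^{p-1}\,dv\,d\theta .\tag{2}$$

### 2.2 Metrics

For univariate densities $g_j$ with distribution functions $G_j$ and quantile functions $Q_j$, the Wasserstein distance is $d_W(g_1,g_2)=\|Q_1-Q_2\|_{L^2(0,1)}$. Its sliced version is
$$d_{SW}^2(f_1,f_2)=\int_\Theta d_W^2\big(\mathcal Rf_1(\theta,\cdot),\mathcal Rf_2(\theta,\cdot)\big)\,d\theta .$$
We use the univariate case of an inequality of Peyre [13]: for densities on a bounded interval, with $g_1>0$,
$$d_W^2(g_1,g_2)\le4\int(G_1-G_2)^2/g_1 .\tag{3}$$

## 3 Multivariate Density Transformation

### 3.1 Assumptions

**(D1)** The domain $D\subset\mathbb R^p$ is compact and convex, with nonempty interior.

Let $u$ be the uniform density on $D$ and fix $M>1$. Let $\mathcal F_0$ consist of the densities with $u/M\le f\le Mu$. For $j\ge1$, let $\mathcal F_j$ consist of those $f\in\mathcal F_0$ whose partial derivatives of orders $1,\dots,j$ are continuous and bounded by $M$ on $D$.

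**(F1)** The random density $f$ takes values in $\mathcal F_\kappa$, for an integer $\kappa\ge p/2$.

Constants, including those in $\lesssim$ and $\asymp$, depend only on $D$, $M$, $\kappa$, the number $\alpha_0$ of Section 4, and constants in the hypotheses of the statement at hand. Relations between functions hold almost everywhere, and we usually suppress $\theta$.

The projection of $D$ in direction $\theta$ is $[a,b]$. The slice $r=\mathcal Ru$ has distribution function $G_0$, quantile function $Q_0$ and quantile density $q_0=Q_0'$. We write $\underline s=\min(s,1-s)$ and
$$\|\phi\|_r^2=\int_\Theta\int_a^b\frac{\phi^2}{r}\,dz\,d\theta .$$

### 3.2 The Transformation and Two Inverses

Let $g_f=\mathcal Rf$, with slice-wise distribution and quantile functions $G_f$ and $Q_f$. The RLQD transformation of [7] is
$$\Psi(f)(\theta,s)=-\log g_f\big(\theta,Q_f(\theta,s)\big),\qquad 0<s<1 .$$
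Rescaling each slice to $[0,1]$ would add a fixed function of $\theta$ and would not change the modes. Put $X_0=\Psi(u)=\log q_0$.

**Proposition 1.** *Assume (D1) and let $f\in\mathcal F_1$.*

*(i) For almost every $\theta$, $\Psi(f)(\theta,s)\to\infty$ as $s\to0$.*

*(ii) The function $\zeta=\Psi(f)$ is square integrable and locally Lipschitz in $s$, and*
$$\|\zeta-X_0\|_\infty\lesssim1,\qquad|\partial_s\zeta|\lesssim1/\underline s .\tag{4}$$

By part (i), the lower bound on the slices in Lemma 2 of [7] and assumption (T2) of that paper fail for the RLQD transformation. Part (ii) is the substitute we use.

If $\zeta-X_0$ is bounded, slice-wise inversion gives the quantile functions
$$Q_\zeta(s)=a+(b-a)\,\frac{\int_0^se^\zeta}{\int_0^1e^\zeta},\tag{5}$$
with distribution functions $G_\zeta$ and densities $g_\zeta$. Write $\Phi_\tau(\zeta)=\check{\mathcal R}_\tau^{-1}g_\zeta$. The regularized inverse of [7] is
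$$\Psi_\tau^{-1}(\zeta)=\mathbf 1_D|\Phi_\tau(\zeta)|\Big/\int_D|\Phi_\tau(\zeta)|,$$
set equal to $u$ if the denominator vanishes. We also consider the *projection inverse*
$$\Psi^\dagger(\zeta)=\operatorname*{argmin}_{f\in\mathcal F_0}\|G_f-G_\zeta\|_r ,\tag{6}$$
which solves a least squares problem with linear constraints.

**Proposition 2.** *Under (D1), the minimizer in (6) exists and is unique, $\Psi^\dagger(\Psi(f))=f$ for $f\in\mathcal F_0$, and*
$$d_{SW}\big(\Psi^\dagger(\zeta_1),\Psi^\dagger(\zeta_2)\big)\lesssim\|G_{\zeta_1}-G_{\zeta_2}\|_r .$$
*If $g_\zeta$ is the Radon transform of a member of $\mathcal F_0$, then $\Psi_\tau^{-1}(\zeta)\to\Psi^\dagger(\zeta)$ in $L^1$ as $\tau\to\infty$.*

For other $\zeta$, the two inverses are different ways of reconciling the slices.

## 4 Representations for Transformed Distributions

The process $X=\Psi(f)$ in $L^2(\Theta\times(0,1))$ has mean $\nu$ and covariance operator $H$, with eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$, eigenfunctions $\gamma_k$ and scores $\chi_k=\langle X-\nu,\gamma_k\rangle$. Put
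$$\beta_k=\sqrt{\lambda_k}\,\gamma_k,\qquad \zeta_{k,\alpha}=\nu+\alpha\beta_k .$$
The two inverses give two families of modes of variation,
$$m_k(\alpha)=\Psi^\dagger(\zeta_{k,\alpha}),\qquad m_{k,\tau}(\alpha)=\Psi_\tau^{-1}(\zeta_{k,\alpha}).\tag{7}$$
The second is the target in [7]. Eigenfunctions are determined only up to sign, so we fix $\alpha_0>0$ and compare modes by the pseudometric
$$L(m,m')=\min_\pm\ \sup_{|\alpha|\le\alpha_0}d_{SW}\big(m(\alpha),m'(\pm\alpha)\big).$$

## 5 Estimation

Let $f_1,\dots,f_n$ be independent copies of $f$. Given these densities, we observe independent samples of size $N\ge4$ from each. If the sample sizes are nonrandom but unequal, we use the first $N=\min_iN_i$ observations of each sample.

We need a kernel of order $\kappa$ that is valid at the boundary. Fix a nonzero smooth weight $\omega\ge0$ supported in the interior of $D$. Let $(P_l)$ be an orthonormal basis in $L^2(\omega)$ of the polynomials of degree less than $\kappa$. For $x,y\in D$ and $0<\ell\le1$, set
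$$\mathcal K(x,v)=\omega(v)\sum_lP_l(x)P_l(v),\qquad\mathcal K_\ell(x,y)=\ell^{-p}\,\mathcal K\big(x,\,x+(y-x)/\ell\big).$$
Define
$$h=(\log N/N)^{1/(2\kappa+p)},\qquad\epsilon_N=h^\kappa .$$

Take two disjoint subsamples of size $\lfloor N/2\rfloor$ from the $i$th sample. Let $f_i^{(1)}$ be the average of $\mathcal K_h(\cdot,y)$ over the first, and $f_i^{(2)}$ the average of $\mathcal K_{h^2}(\cdot,y)$ over the second. The pilot $\check f_i\in\mathcal F_1$ minimizes the uniform distance to $f_i^{(1)}$ to within $\epsilon_N$. For measurability, we take the first such member of a fixed uniformly dense sequence in $\mathcal F_1$.

The linearization of $\Psi$ at $f\in\mathcal F_1$ is
$$\mathcal D_f[\delta](s)=-v(s)-\partial_s\Psi(f)(s)\int_0^sv,\qquad v(s)=\frac{\mathcal R\delta}{g_f}\big(Q_f(s)\big)-\int_D\delta .\tag{8}$$
Note that $\int_0^1v=0$ and $\mathcal D_f[f]=0$. The corrected curves are
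$$\hat X_i=\Psi(\check f_i)+\mathcal D_{\check f_i}\big[f_i^{(2)}\big].\tag{9}$$

Let $\hat\nu$ and $\hat H$ be their sample mean and covariance, with divisor $n$, and let $\hat\beta_k=\hat\lambda_k^{1/2}\hat\gamma_k$ be the scaled eigenfunctions of $\hat H$. Substituting $\hat\nu+\alpha\hat\beta_k$ in (7) defines $\hat m_k$ and $\hat m_{k,\tau}$. Fully observed densities are included as the case $N=\infty$, with $\hat X_i=\Psi(f_i)$ and $\epsilon_N=0$.

The gain from the correction is measured in the norm
$$\|R\|_*=\operatorname*{ess\,sup}_\theta\ \sup_{0<s<1}\ \max\Big\{\frac1s\Big|\int_0^sR\Big|,\ \frac1{1-s}\Big|\int_s^1R\Big|\Big\}\le\|R\|_\infty .$$

**Proposition 3.** *Assume (D1) and (F1), and drop the index $i$. Then $\hat X=X+B+e$, where $B$ is a function of $(f,\check f)$ and $E[e\mid f,\check f]=0$. With $\eta=\epsilon_N+\|\check f-f\|_\infty\lesssim1$,*
$$\|B\|_\infty\lesssim\eta,\qquad\|B\|_*\lesssim\eta^2,\qquad E\eta^4\lesssim\epsilon_N^4 .$$
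*The noise $e$ and its covariance operator $\Sigma$ satisfy*
$$E\|e\|_2^4\lesssim\epsilon_N^4,\qquad(E\|e\|_\infty^4)^{1/2}\lesssim h^{2\kappa-p}\le1,\qquad\|\Sigma\|_{op}\lesssim h^{2\kappa+p}.$$

## 6 Asymptotic Convergence

The spectrum enters through $\sigma_k=\min_{j\le k}(\lambda_j-\lambda_{j+1})$ and
$$\Lambda_k=\Big\{E\Big(\sum_j\frac{\chi_j^2}{\lambda_j+\lambda_k}\Big)^2\Big\}^{1/2},\qquad\Omega_K=\max_{k\le K}\frac{\lambda_k^{1+1/(3p)}\Lambda_k}{\sigma_k}.$$
By (4), $\sum_j\chi_j^2\lesssim1$. Hence $\lambda_k\Lambda_k\lesssim1$, and it is always true that
$$1+\Omega_K\lesssim\sigma_K^{-1}.\tag{10}$$

For the regularized modes only, we need a nondegeneracy condition.

**(R1)** For some $c_0\ge1$, all $k\le K$ and all $|\alpha|\le\alpha_0$, we have $c_0^{-1}r\le\mathcal R\big(\mathbf 1_D|\Phi_\tau(\zeta_{k,\alpha})|\big)\le c_0r$.

This concerns only population quantities. It holds if the back-projections lie between two positive constants on $D$. It plays the role of the premise in [7] that the regularized inverse returns densities bounded above and below.

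**Theorem 1.** *Assume (D1) and (F1). Let $n\ge2$ and $4\le N\le\infty$, and let $K$ be any positive integer with $\sigma_K>0$.*

*(a) The projection modes satisfy*
$$E\max_{k\le K}L(m_k,\hat m_k)\lesssim\frac{1+\Omega_K}{\sqrt n}+\frac{\epsilon_N^2}{\sigma_K},\qquad\epsilon_N^2=\Big(\frac{\log N}N\Big)^{2\kappa/(2\kappa+p)} .$$

*(b) For every $\tau\ge1$ at which (R1) holds, the regularized modes satisfy*
$$E\max_{k\le K}L(m_{k,\tau},\hat m_{k,\tau})\lesssim\tau^{(p-1)/2}\Big(\frac{1+\Omega_K}{\sqrt n}+\frac{\epsilon_N^2}{\sigma_K}+\min\{\tau\epsilon_N^2,\epsilon_N\}\Big),$$
*with a constant that also depends on $c_0$.*

Under the smoothness and sampling conditions of [7], we have $\epsilon_N\lesssim n^{-1/2}$. Part (b) then replaces (1) by $\tau^{(p-1)/2}\sigma_K^{-1}n^{-1/2}$, for the same target. Far fewer observations suffice for a root-$n$ rate.

**(E1)** For some $c>0$, $N/\log N\ge c\,n^{1/2+p/(4\kappa)}$.

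**Corollary 1.** *Under (D1), (F1) and (E1),*
$$E\max_{k\le K}L(m_k,\hat m_k)\lesssim\sigma_K^{-1}n^{-1/2}.$$
*If (R1) also holds, the risk of the regularized modes is at most of order $\tau^{(p-1)/2}(\sigma_K^{-1}+\tau)n^{-1/2}$.*

For $\kappa\ge p+1$, the exponent in (E1) is below $3/4$ in every dimension. For bivariate densities with three derivatives it is $2/3$, whereas [7] requires an exponent above $3/2$.

**Corollary 2.** *Assume (D1), (F1) and $\lambda_k\asymp\sigma_k\asymp e^{-\vartheta k}$ for some $\vartheta>0$. Then $\Omega_K\lesssim e^{\vartheta K/2}$. If also $E\chi_k^4\lesssim\lambda_k^2$ for all $k$, then $\Omega_K\lesssim1$ and*
$$E\max_{k\le K}L(m_k,\hat m_k)\lesssim n^{-1/2}+e^{\vartheta K}\epsilon_N^2 .$$

Corollary 1 of [7] takes $K=\lfloor\log n/(4\vartheta)\rfloor$ and obtains $n^{-1/4}$, multiplied by $\tau^p$ and the eigenfunction factor in (1). In that regime our power of $n$ is $n^{-3/8}$, and it is $n^{-1/2}$ when the scores have bounded kurtosis. In the latter case, with fully observed densities, the root-$n$ rate holds for all modes simultaneously.

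**Theorem 2.** *Assume (D1). Let $\mathcal P_\sigma$ be the set of laws on $\mathcal F_\kappa$ with $\lambda_1-\lambda_2\ge\sigma$. There is a constant $\sigma_*>0$ such that, for $0<\sigma\le\sigma_*$, all $n$ and all $N\le\infty$,*
$$\inf_{\hat m}\ \sup_{\mathcal P_\sigma}\ E\,L(m_1,\hat m)\gtrsim\min\Big\{1,\frac1{\sigma\sqrt n}\Big\},$$
*where the infimum is over all estimators. Under (E1), $\hat m_1$ attains this order.*

All proofs are in Appendix A.

## 7 Conclusion and Limitations

The RLQD transformation is unbounded, but its singular part depends only on the domain. Separating this part leads to root-$n$ modes of variation, even when each distribution contributes far fewer observations than there are distributions.

The cutoff-free rate concerns the projection modes, which in general differ from the regularized modes. For the latter we assume (R1), and the stated power of $\tau$ is uniform only over cutoffs that share a constant $c_0$. We do not claim that the exponents of $N$ and $\tau$, or the dependence on growing $K$, are optimal. The procedure uses $M$ and $\kappa$, and its numerical performance is not studied here.

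## A Proofs

### A.1 Proof of Proposition 1

Put $\varrho(z)=\min(z-a,b-z)$. For $s,t\in(0,1)$, write $s\sim t$ if $s\asymp t$ and $1-s\asymp1-t$. By (D1), $b-a\asymp1$ and $r\lesssim1$ uniformly in $\theta$.

**Lemma 1.**

*(i) We have $1\lesssim q_0(s)\lesssim\underline s^{1/p-1}$ and $\underline s\,q_0(s)\asymp\varrho(Q_0(s))$. If $s\sim t$, then $q_0(s)\asymp q_0(t)$.*

*(ii) A positive density $g$ on $(a,b)$ satisfies $g\asymp r$ if and only if $Q'\asymp q_0$. In that case $G(z)\sim G_0(z)$ and $\varrho(Q(s))\asymp\varrho(Q_0(s))$.*

*(iii) If $g_1,g_2\asymp r$ and $t=G_1(Q_2(s))$, then $t\sim s$ and $|Q_1(s)-Q_2(s)|\asymp q_0(s)|t-s|$. Moreover, $d_W^2(g_1,g_2)\asymp\int(G_1-G_2)^2/r$.*

*Proof.* (i) Brunn's theorem [14] states that $r^{1/(p-1)}$ is concave on $(a,b)$. The derivative of $q_0^{-p/(p-1)}$ is $p\,(r^{1/(p-1)})'\circ Q_0$, which is nonincreasing, so this function is concave too. Every nonnegative concave function $\psi$ on an interval $(a,b)$ satisfies
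$$\psi(y)\ge\psi(z)\min\Big\{\frac{y-a}{z-a},\frac{b-y}{b-z}\Big\}.\tag{11}$$
Apply this to $q_0^{-p/(p-1)}$ on $(0,1)$. It gives $q_0(s)\asymp q_0(t)$ for $s\sim t$. Since $\sup r\ge1/(b-a)$, it also gives $q_0^{-p/(p-1)}\gtrsim\underline s$. The bound $q_0\gtrsim1$ follows from $r\lesssim1$.

For $y<z\le(a+b)/2$, inequality (11) yields
$$\Big(\frac{y-a}{z-a}\Big)^{p-1}r(z)\le r(y)\le2^{p-1}r(z).$$
Hence $G_0(z)\asymp\varrho(z)r(z)$. It similarly yields $1-G_0(z)\ge(b-z)r(z)/p$. By symmetry, $\min(G_0,1-G_0)\asymp\varrho r$ on all of $(a,b)$, which is the remaining claim.

(ii) If $g\asymp r$, integration from either endpoint gives $G\sim G_0$. Therefore $Q'(s)\asymp q_0(G_0(Q(s)))\asymp q_0(s)$. If $Q'\asymp q_0$, integration gives $Q-a\asymp Q_0-a$ and $b-Q\asymp b-Q_0$. Then (11) shows that $r(Q)\asymp r(Q_0)\asymp1/Q'=g(Q)$.

(iii) Part (ii) gives $t\sim s$, and $Q_2(s)-Q_1(s)=\int_s^tQ_1'$ gives the next claim. Finally, the substitution $z=Q_2(s)$ shows that $\int(G_1-G_2)^2/r\asymp\int(t-s)^2q_0^2\,ds$. ∎

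*Proof of Proposition 1.* The support function of $D$ is differentiable in almost every direction, and in such a direction the supporting face is a single point [14]. By compactness, the sections shrink to that point. Thus $r(z)\to0$ as $z\downarrow a$ for almost every $\theta$. Since $g_f\le Mr$, part (i) follows.

Lemma 1 gives $\|\Psi(f)-X_0\|_\infty\lesssim1$ and $|X_0|\lesssim1+\log(1/\underline s)$. In particular, $\Psi(f)$ is square integrable.

For the derivative, choose $x_b\in D$ with $\langle x_b,\theta\rangle=b$. For $a<z<z'<b$, put $t=(z'-z)/(b-z)$. The map $x\mapsto(1-t)x+tx_b$ sends the section at $z$ into the section at $z'$, and moves points by $O(t)$. Since $\log f$ is Lipschitz on $D$,
$$g_f(z')\ge(1-t)^{p-1}e^{-Ct}g_f(z).$$
Contracting toward the opposite face gives the same inequality with $z,z'$ interchanged and $t=(z'-z)/(z'-a)$. So $\log g_f$ is locally Lipschitz, with $|(\log g_f)'|\lesssim1/\varrho$. Lemma 1 now gives $|\partial_s\Psi(f)|\lesssim q_0/\varrho(Q_0)\asymp1/\underline s$. ∎

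### A.2 Proof of Proposition 2

We record two bounds, valid for $\delta\in L^2(D)$ and for $\phi$ with $\int_a^b\phi=0$ in each direction:
$$\|\mathcal R\delta\|_r\lesssim\|\delta\|_2,\qquad\Big\|\int_a^{\,\cdot}\phi\Big\|_r\lesssim\|\phi\|_r .\tag{12}$$
The first is the Cauchy–Schwarz inequality on sections. For the second, integrating from either endpoint gives $|\int_a^z\phi|^2\le\min(G_0,1-G_0)(z)\int\phi^2/r$, and $\min(G_0,1-G_0)\lesssim r$ by Lemma 1.

The affine map $f\mapsto G_f-G_0$ is continuous by (12), and injective by the Fourier slice theorem. The set $\mathcal F_0$ is convex and weakly compact in $L^2(D)$. Its image is therefore closed and convex in the Hilbert space with norm $\|\cdot\|_r$. By Lemma 1, $G_\zeta-G_0$ belongs to this space.

Projection onto a closed convex set exists, is unique and nonexpansive, and fixes the set. Lemma 1(iii) converts $\|\cdot\|_r$ to $d_{SW}$ on $\mathcal F_0$. Since $G_{\Psi(f)}=G_f$, this proves all but the last claim.

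If $g_\zeta=\mathcal Rf$, then $\Phi_\tau(\zeta)$ is the Fourier truncation of $f$ to the ball of radius $\tau$. It converges to $f$ in $L^2$, which gives the last claim. ∎

### A.3 Proof of Proposition 3

**Lemma 2.** *Let $f,\check f\in\mathcal F_1$ and $R=\Psi(f)-\Psi(\check f)-\mathcal D_{\check f}[f]$. Then*
$$\|R\|_\infty\lesssim\|f-\check f\|_\infty,\qquad\|R\|_*\lesssim\|f-\check f\|_\infty^2 .$$
*Moreover, $\|\mathcal D_{\check f}[\delta]\|_\infty\lesssim\|\delta\|_\infty$ and $\|\mathcal D_{\check f}[\delta]\|_2\lesssim\|\mathcal R\delta\|_r\lesssim\|\delta\|_2$.*

*Proof.* By (4), $|\mathcal D_{\check f}[\delta]|\lesssim|v|+\underline s^{-1}|\int_0^sv|$, and $\int_0^sv=-\int_s^1v$. This gives the uniform bound on $\mathcal D_{\check f}$. The $L^2$ bound follows from Hardy's inequality, $\|v\|_2\lesssim\|\mathcal R\delta\|_r$ and (12).

Now take $\delta=f$ and put $d=\|f-\check f\|_\infty$. Write $g,G,Q,X$ for the objects associated with $f$, and add checks for those associated with $\check f$. Fix $s$, and set $z=Q(s)$, $\check z=\check Q(s)$ and
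$$V(s)=\int_0^sv=\int_a^{\check z}(g-\check g)=G(\check z)-s=\int_z^{\check z}g .$$
Since $|g-\check g|\lesssim d\,\check g$, we have $|V(s)|\lesssim d\,\underline s$. Also $G(\check z)\sim s$. By (4), $X$ therefore varies by $O(d)$ between $s$ and $G(\check z)$. It follows that
$$|\log g(y)-\log\check g(\check z)|\lesssim d\qquad\text{for all $y$ between $z$ and $\check z$}.\tag{13}$$
Taking $y=z$ gives $|X-\check X|\lesssim d$. Since $\mathcal D_{\check f}[f]=\mathcal D_{\check f}[f-\check f]$, we obtain $\|R\|_\infty\lesssim d$.

Next integrate (8) by parts. There is no boundary term at zero, because $V(s)=O(s)$ and $\check X$ grows at most logarithmically. This gives
$$\int_0^s\big(\check X+\mathcal D_{\check f}[f]\big)=-\int_a^{\check z}g\log\check g-V(s)+V(s)\log\check g(\check z).$$
Subtracting from $\int_0^sX=-\int_a^zg\log g$ yields the identity
$$\int_0^sR=-\int_a^{\check z}\Big\{g\log\frac g{\check g}-g+\check g\Big\}+\int_z^{\check z}g(y)\log\frac{g(y)}{\check g(\check z)}\,dy .$$
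The expression in braces lies between $0$ and $(g-\check g)^2/\check g\lesssim d^2\check g$, so the first term is $O(d^2s)$. By (13), the second is $O(d|V(s)|)=O(d^2\underline s)$. The same calculation from the right endpoint gives $|\int_s^1R|\lesssim d^2(1-s)$. ∎

*Proof of Proposition 3.* Let $\ell\in\{h,h^2\}$. Convexity gives $x+\ell(D-x)\subset D$, so
$$\int_D\mathcal K_\ell(x,y)f(y)\,dy=\int_D\mathcal K(x,v)f\big(x+\ell(v-x)\big)\,dv=f(x)+O(\ell^\kappa).$$
The last step uses Taylor's formula and the fact that $\mathcal K$ reproduces polynomials of degree less than $\kappa$.

The kernel $\mathcal K_\ell$ is $O(\ell^{-p})$, vanishes unless $|x-y|\lesssim\ell$, and has Lipschitz constant $O(\ell^{-p-1})$ in $x$. Since $\kappa\ge p/2$, we have $N\ell^p\ge\log N$. Apply Bernstein's inequality on a grid of mesh $\ell^{p+1}/N$, which has polynomially many points. For all $t$ above a constant, the uniform deviation of the kernel estimator from its conditional mean exceeds $t\{\log N/(N\ell^p)\}^{1/2}$ with probability at most $N^{C-ct}$. Write $\bar f=E[f^{(2)}\mid f]$. Integrating the tail bound gives
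$$E\|f^{(1)}-f\|_\infty^4\lesssim\epsilon_N^4,\qquad\big(E\|f^{(2)}-\bar f\|_\infty^4\big)^{1/2}\lesssim h^{2\kappa-p},\qquad\|\bar f-f\|_\infty\lesssim\epsilon_N^2 .$$
Also $\|\check f-f\|_\infty\le2\|f^{(1)}-f\|_\infty+\epsilon_N$. With $R$ as in Lemma 2, set
$$B=-R+\mathcal D_{\check f}[\bar f-f],\qquad e=\mathcal D_{\check f}[f^{(2)}-\bar f].$$
That lemma gives the claims about $B$, $\eta$ and $\|e\|_\infty$.

Conditionally on $(f,\check f)$, the noise $e$ is a centered average of $\lfloor N/2\rfloor$ independent copies of $T=\mathcal D_{\check f}[\mathcal K_\ell(\cdot,Y)]$, where $Y\sim f$ and $\ell=h^2$. By Schur's test, $\mathcal K_\ell$ defines an operator on $L^2(D)$ of norm $O(1)$. Together with Lemma 2, this gives $E\langle T,\gamma\rangle^2\lesssim\|\gamma\|_2^2$ for every $\gamma$. Hence $\|\Sigma\|_{op}\lesssim1/N\le h^{2\kappa+p}$.

The slice $\phi_y=\mathcal R(\mathbf 1_D\mathcal K_\ell(\cdot,y))$ satisfies $|\phi_y|\lesssim1/\ell$ and $\int_D|\phi_y(z)|\,dy\lesssim r(z)$. Thus $E\|T\|_2^2\lesssim E\|\phi_Y\|_r^2\lesssim1/\ell$. Lemma 2 also gives $\|T\|_2^2\lesssim\ell^{-p}$. Expanding the fourth moment of a centered sum, we obtain
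$$E\|e\|_2^4\lesssim(N\ell)^{-2}+N^{-3}\ell^{-p-1}\lesssim(N\ell)^{-2}\le\epsilon_N^4 .$$
The last inequality uses $p\ge2$. ∎

### A.4 Proof of Theorem 1

Define $\|\Delta\|_w^2=\int_\Theta\int_0^1\Delta^2q_0\,ds\,d\theta$. Since $\int_0^1q_0=b-a$, we have $\|\Delta\|_w\lesssim\|\Delta\|_\infty$.

If $R$ is bounded and $\varphi$ is locally Lipschitz with $|\varphi|+\underline s|\varphi'|\lesssim q_0$, then
$$\sup_{0\le s\le1}\Big|\int_0^s\varphi R\Big|\lesssim\|R\|_* .\tag{14}$$
To see this, integrate by parts, using the primitive $\int_0^{\,\cdot}R$ on $(0,1/2)$ and the primitive $-\int_\cdot^1R$ on $(1/2,1)$. Both are bounded by $\underline s\|R\|_*$. The integral terms are at most a constant times $\|R\|_*\int q_0$. The boundary terms are controlled by $\underline s\,q_0\lesssim\underline s^{1/p}$.

**Lemma 3.** *Let $\zeta$ be locally Lipschitz in $s$ and satisfy (4), and let $\|\Delta\|_\infty\lesssim1$.*

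*(i) We have $\|G_{\zeta+\Delta}-G_\zeta\|_r+\|g_{\zeta+\Delta}-g_\zeta\|_2\lesssim\|\Delta\|_w$.*

*(ii) If $0\le\epsilon\le1$, $\|R\|_\infty\lesssim\epsilon$ and $\|R\|_*\lesssim\epsilon^2$, then $\|G_{\zeta+\Delta+R}-G_{\zeta+\Delta}\|_r\lesssim\epsilon^2+\epsilon\|\Delta\|_w$.*

*Proof.* By Lemma 1(ii), all slices involved are comparable to $r$.

(i) Put
$$\mathcal M(s)=\frac{\int_0^s|\Delta|q_0}{\int_0^sq_0}+\frac{\int_s^1|\Delta|q_0}{\int_s^1q_0}.$$
Hardy's inequality in the variable $Q_0(s)$ gives $\|\mathcal M\|_w\lesssim\|\Delta\|_w$. We have $|e^{\zeta+\Delta}-e^\zeta|\lesssim|\Delta|q_0$. The two denominators in (5) are of order one, and for every $s$ they differ by $O(\mathcal M(s))$. Writing (5) from either endpoint, we obtain
$$|Q_{\zeta+\Delta}(s)-Q_\zeta(s)|\lesssim\varrho(Q_0(s))\,\mathcal M(s).$$
Lemma 1(iii) and $q_0\gtrsim1$ now give the bound for the distribution functions.

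For the densities, put $z=Q_{\zeta+\Delta}(s)$ and $t=G_\zeta(z)$. Lemma 1 gives $t\sim s$ and $|t-s|\lesssim\underline s\,\mathcal M(s)$. By (4), $|\zeta(t)-\zeta(s)|\lesssim\mathcal M(s)$. Moreover,
$$\log\frac{g_{\zeta+\Delta}(z)}{g_\zeta(z)}=\log\frac{\int e^{\zeta+\Delta}}{\int e^\zeta}+\zeta(t)-\zeta(s)-\Delta(s).$$
Both densities are bounded, so they differ at $z$ by $O(\mathcal M(s)+|\Delta(s)|)$. Square and integrate, using $dz\asymp q_0\,ds$.

(ii) We have
$$e^{\zeta+\Delta+R}-e^{\zeta+\Delta}=e^\zeta R+O\big(q_0(\epsilon^2+\epsilon|\Delta|)\big).$$
Apply (14) with $\varphi=e^\zeta$. The numerator and denominator in (5), and hence the quantile function, change by $O(\epsilon^2+\epsilon\int_0^1|\Delta|q_0)$ uniformly in $s$. Lemma 1(iii) and the Cauchy–Schwarz inequality complete the proof. ∎

The norm $\|\cdot\|_w$ is stronger than the $L^2$ norm in which the components are computed. The next lemma carries a relative perturbation bound over to it. In the rest of this subsection, $t$ denotes a point $(\theta,s)$.

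**Lemma 4.** *Let $S,\hat S$ be covariance kernels with $S(t,t),\hat S(t,t)\lesssim1$. Let $(\mu,\psi)$ and $(\hat\mu,\hat\psi)$ be their $k$th eigenpairs. Suppose that $\mu$ is simple and at distance at least $\lambda/\rho$ from the rest of the spectrum of $S$, where $\lambda\asymp\mu>0$ and $\rho\ge1$. Put $W=(S+\lambda)^{-1/2}$, $\Xi=\hat S-S$ and*
$$U=\|W\Xi W\|_{op},\qquad V^2=\lambda^{-1/p}\int_{\underline s<\lambda}\|W\Xi(t,\cdot)\|_2^2\,q_0(t)\,dt .$$
*Then, for a suitable sign of $\hat\psi$,*
$$\big\|\sqrt{\hat\mu}\,\hat\psi-\sqrt\mu\,\psi\big\|_w\lesssim\lambda^{1/(2p)}(\rho U+V).$$

*Proof.* Let $\Delta=\sqrt{\hat\mu}\hat\psi-\sqrt\mu\psi$. By Lemma 1(i),
$$\|\Delta\|_w^2\lesssim\lambda^{1/p-1}\|\Delta\|_2^2+\int_{\underline s<\lambda}\Delta^2q_0,\qquad\int_{\underline s<\lambda}q_0\lesssim\lambda^{1/p}.\tag{15}$$
Since $\pm\Xi\preceq U(S+\lambda)$, the min–max principle gives $\hat\mu-\mu\le U(\mu+\lambda)$. If $U\le1$, it also gives $|\hat\mu-\mu|\le U(\mu+\lambda)$. Fix a sufficiently small constant $c>0$.

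Suppose first that $\rho U>c$. Then $\|\Delta\|_2^2\lesssim\lambda(1+U)$. Also $|\Delta|\lesssim1$, because $\mu\psi(t)^2\le S(t,t)$ and likewise for $\hat S$. So (15) gives $\|\Delta\|_w\lesssim\lambda^{1/(2p)}(1+U)^{1/2}\lesssim\lambda^{1/(2p)}\rho U$.

Now suppose that $\rho U\le c$. Then $\hat\mu\asymp\lambda$ and $|\hat\mu-\mu|\le\lambda/(2\rho)$. Every other spectral point $\mu'$ of $S$ therefore satisfies $(\mu'+\lambda)/|\hat\mu-\mu'|\lesssim\rho$. Let $\Pi$ project onto $\psi^\perp$. The equation $(\hat\mu-S)\hat\psi=\Xi\hat\psi$ gives
$$W^{-1}\Pi\hat\psi=(S+\lambda)(\hat\mu-S)^{-1}\Pi\,(W\Xi W)\,W^{-1}\hat\psi ,$$
where the inverse is taken on $\psi^\perp$. Hence
$$\|W^{-1}\Pi\hat\psi\|_2\lesssim\rho U\big(\sqrt\lambda+\|W^{-1}\Pi\hat\psi\|_2\big).$$
Absorbing the last term gives $\|W^{-1}\Pi\hat\psi\|_2\lesssim\sqrt\lambda\,\rho U$, and so $\|\Pi\hat\psi\|_2\lesssim\rho U$.

Choose the sign so that $\langle\hat\psi,\psi\rangle\ge0$. Then $1-\langle\hat\psi,\psi\rangle\le\|\Pi\hat\psi\|_2^2$. With $y=W^{-1}\psi/\sqrt\mu$ and $\hat y=W^{-1}\hat\psi/\sqrt{\hat\mu}$, it follows that
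$$\|\hat y-y\|_2\lesssim\rho U,\qquad\|\hat y\|_2\lesssim1,\qquad\|\Delta\|_2\lesssim\sqrt\lambda\,\rho U .$$
The eigenvalue equations give
$$\Delta(t)=\langle WS(t,\cdot),\hat y-y\rangle+\langle W\Xi(t,\cdot),\hat y\rangle .$$
The Cauchy–Schwarz inequality for covariances and $WSW\preceq I$ give $\|WS(t,\cdot)\|_2^2\le S(t,t)$. Thus $|\Delta(t)|\lesssim\rho U+\|W\Xi(t,\cdot)\|_2$. Insert these bounds in (15). ∎

*Proof of Theorem 1.* Write $\epsilon=\epsilon_N$, and take $B=e=0$ if $N=\infty$. Since $d_{SW}\le\operatorname{diam}D$, we may assume $\epsilon^2\le c\,\sigma_K$ for a small constant $c$.

**Step 1: bias.** Put $Z=X-\nu$, $B^c=B-EB$, $\tilde Z=Z+B^c$ and $\tilde\nu=\nu+EB$. Let $S$ be the covariance of $\tilde Z$, with eigenvalues $\mu_k$. By Proposition 3, $\|B^c\|_\infty\lesssim\eta$ and $\|B^c\|_*\lesssim\eta^2$.

On the space of square integrable functions of $(f,\check f)$, consider the Gram operators $\Gamma$ and $\tilde\Gamma$ with kernels $\langle Z,Z'\rangle$ and $\langle\tilde Z,\tilde Z'\rangle$. Here a prime denotes an independent copy. Their nonzero eigenvalues are those of $H$ and $S$. If $\xi_k,\tilde\xi_k$ are their unit eigenvectors, then
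$$\beta_k=E[\xi_kZ]\qquad\text{and}\qquad\tilde\beta_k:=E[\tilde\xi_k\tilde Z]$$
are the scaled eigenfunctions of $H$ and $S$. Since $E|\xi_k|\le1$, the first formula and Proposition 1 show that $\zeta_{k,\alpha}$ is locally Lipschitz in $s$ and satisfies (4), uniformly in $k$ and $|\alpha|\le\alpha_0$.

By (4) and $q_0\gtrsim1$, inequality (14) applies with $\varphi=Z$. The Gram kernels therefore differ by
$$\big|\langle Z,B^{c\,\prime}\rangle+\langle B^c,Z'\rangle+\langle B^c,B^{c\,\prime}\rangle\big|\lesssim\eta^2+\eta'^2 .$$
Hence $\|\tilde\Gamma-\Gamma\|_{op}\lesssim\epsilon^2$. The standard perturbation inequalities [4, Lemmas 4.2 and 4.3] give, for suitable signs,
$$\sup_j|\mu_j-\lambda_j|\le\|\tilde\Gamma-\Gamma\|_{op},\qquad\{E(\tilde\xi_k-\xi_k)^2\}^{1/2}\le2\sqrt2\,\|\tilde\Gamma-\Gamma\|_{op}/\sigma_k .$$
For $k\le K$, it follows that $\mu_k\asymp\lambda_k$ and that $\mu_k$ is at distance at least $\sigma_k/2$ from the rest of the spectrum. Moreover, $\tilde\beta_k-\beta_k=A_k+B_k$, where $A_k=E[(\tilde\xi_k-\xi_k)Z]$ and $B_k=E[\tilde\xi_kB^c]$ satisfy
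$$\|A_k\|_\infty\lesssim\epsilon^2/\sigma_k,\qquad\|B_k\|_\infty\lesssim\epsilon,\qquad\|B_k\|_*\lesssim\epsilon^2 .\tag{16}$$
The last two bounds also hold for $EB$.

**Step 2: sampling error.** The variables $\hat Z_i=\hat X_i-\tilde\nu$ are independent and centered, with covariance $S+\Sigma$ and $E\|\hat Z_i\|_\infty^4\lesssim1$. Their mean $\bar Z=\hat\nu-\tilde\nu$ satisfies $E\|\bar Z\|_w\lesssim n^{-1/2}$. By Chebyshev's inequality, for a large constant $C$ the event
$$\mathcal A=\Big\{n^{-1}\sum_i\|\hat Z_i\|_\infty^2\le C\Big\}$$
has probability $1-O(1/n)$. On $\mathcal A$, the functions $\bar Z$, $\hat H(t,t)$ and all $\hat\beta_k$ are bounded by a constant.

Fix $k\le K$. Define $W,\Xi,U,V$ as in Lemma 4, with $\hat S=\hat H$ and $\lambda=\lambda_k\gtrsim\epsilon^2$. Since $H\preceq2S+C\epsilon^2$, we have $(S+\lambda)^{-1}\preceq C(H+\lambda)^{-1}$. Using $E\|B^c+e\|_2^4\lesssim\epsilon^4$ and $\Lambda_k\ge1/2$, we get
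$$E\|W\hat Z_i\|_2^4\lesssim\Lambda_k^2+\epsilon^4/\lambda^2\lesssim\Lambda_k^2 .$$
Decompose
$$\Xi=\Sigma+\frac1n\sum_i\big(\hat Z_i\otimes\hat Z_i-E\,\hat Z_i\otimes\hat Z_i\big)-\bar Z\otimes\bar Z .$$
The three terms contribute at most constant multiples of $\epsilon^2/\lambda$, $\Lambda_k/\sqrt n$ and $\Lambda_k/n$ to $EU$. For the middle term, we use the second moment of the Hilbert–Schmidt norm.

We next bound their contributions to $E\|W\Xi(t,\cdot)\|_2^2$, uniformly in $t$. By Proposition 3, the first is
$$\|W\Sigma(t,\cdot)\|_2^2\le\lambda^{-1}\|\Sigma\|_{op}\,Ee(t)^2\lesssim\lambda^{-1}h^{2\kappa+p}h^{2\kappa-p}=\epsilon^4/\lambda .$$
The second is at most $n^{-1}E[\hat Z_1(t)^2\|W\hat Z_1\|_2^2]\lesssim\Lambda_k/n$. The third is at most $\{E\bar Z(t)^4\,E\|W\bar Z\|_2^4\}^{1/2}\lesssim\Lambda_k/n$, since $E\bar Z(t)^4\lesssim n^{-2}$. With (15) and $\lambda\lesssim1$, we conclude that
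$$E(U+V)\lesssim\Lambda_k/\sqrt n+\epsilon^2/\lambda_k .\tag{17}$$

Group the indices $k\le K$ into blocks $I_j=\{k:2^{-j-1}<\lambda_k\le2^{-j}\}$. Let $k$ be the largest index of a nonempty block. On $\mathcal A$, Lemma 4 applies to every $l\in I_j$ with the same $\lambda=\lambda_k$ and $\rho=2\lambda_k/\sigma_k$. By (17), for suitable signs,
$$E\,\mathbf 1_{\mathcal A}\max_{l\in I_j}\|\hat\beta_l-\tilde\beta_l\|_w\lesssim\lambda_k^{1/(2p)}\Big(\frac{\lambda_k\Lambda_k}{\sigma_k\sqrt n}+\frac{\epsilon^2}{\sigma_k}\Big)\lesssim2^{-j/(6p)}\Big(\frac{\Omega_K}{\sqrt n}+\frac{\epsilon^2}{\sigma_K}\Big).$$
Since $\lambda_1\lesssim1$, the factors $2^{-j/(6p)}$ have a bounded sum over the nonempty blocks.

Now write $\hat\zeta_{k,\alpha}=\hat\nu+\alpha\hat\beta_k=\zeta_{k,\alpha}+\Delta_{k,\alpha}+R_{k,\alpha}$, where
$$\Delta_{k,\alpha}=\bar Z+\alpha(\hat\beta_k-\tilde\beta_k+A_k),\qquad R_{k,\alpha}=EB+\alpha B_k .$$
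By (16), these satisfy the hypotheses of Lemma 3 on $\mathcal A$. The preceding bounds give
$$E\,\mathbf 1_{\mathcal A}\max_{k\le K}\sup_{|\alpha|\le\alpha_0}\|\Delta_{k,\alpha}\|_w\lesssim\frac{1+\Omega_K}{\sqrt n}+\frac{\epsilon^2}{\sigma_K}.\tag{18}$$

**Step 3: inversion.** The complement of $\mathcal A$ contributes $O(1/n)$ to either risk. We work on $\mathcal A$ and drop the indices $k,\alpha$. Lemma 3 and Proposition 2 give
$$d_{SW}\big(\Psi^\dagger(\hat\zeta),\Psi^\dagger(\zeta)\big)\lesssim\|\Delta\|_w+\epsilon^2 .$$
Together with (18), this proves (a).

For (b), the Fourier transform of (2) at $v\theta$, $v>0$, is $\frac12\{\mathcal J\phi(\theta,v)+\mathcal J\phi(-\theta,-v)\}\mathbf 1_{v\le\tau}$. Plancherel's theorem in polar coordinates, integration by parts and $r\lesssim1$ therefore give
$$\|\Phi_\tau(\zeta_1)-\Phi_\tau(\zeta_2)\|_2\lesssim\tau^{(p-1)/2}\min\big\{\|g_{\zeta_1}-g_{\zeta_2}\|_2,\ \tau\|G_{\zeta_1}-G_{\zeta_2}\|_r\big\}.$$
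If $\tau\epsilon>1$, use the first bound and Lemma 3(i) with the increment $\Delta+R$. If $\tau\epsilon\le1$, use the first bound from $\zeta$ to $\zeta+\Delta$, and the second bound with Lemma 3(ii) from $\zeta+\Delta$ to $\hat\zeta$. In both cases,
$$d:=\|\Phi_\tau(\hat\zeta)-\Phi_\tau(\zeta)\|_2\lesssim\tau^{(p-1)/2}\big(\|\Delta\|_w+\min\{\tau\epsilon^2,\epsilon\}\big).\tag{19}$$

Put $F=\mathbf 1_D|\Phi_\tau(\zeta)|$ and $\hat F=\mathbf 1_D|\Phi_\tau(\hat\zeta)|$, so that $\|\hat F-F\|_2\le d$. Let $g,\hat g$ be the slices of their normalizations. By (R1), $\int F\asymp1$ and $g\asymp r$. If $d$ is below a small constant, then $\int\hat F\asymp1$ and
$$\hat g-g=\frac{\mathcal R(\hat F-F)-g\int(\hat F-F)}{\int\hat F}.$$
By (12), $\|\hat G-G\|_r\lesssim\|\hat g-g\|_r\lesssim d$. Inequality (3) then gives $d_{SW}(\Psi_\tau^{-1}(\hat\zeta),\Psi_\tau^{-1}(\zeta))\lesssim d$. For larger $d$, this bound holds because $D$ is bounded. Combining it with (18) and (19) proves (b). ∎

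### A.5 Proof of Corollaries 1 and 2

Assumption (E1) gives $\epsilon_N^2\lesssim n^{-1/2}$. Corollary 1 follows from Theorem 1 and (10).

Under exponential decay, $\sum_j\lambda_j/(\lambda_j+\lambda_k)\lesssim k$. The random sum in the definition of $\Lambda_k$ has this expectation and is bounded by $C/\lambda_k$. Hence $\Lambda_k^2\lesssim k/\lambda_k$. If $E\chi_j^4\lesssim\lambda_j^2$, Minkowski's inequality gives instead $\Lambda_k\lesssim k$. Since $\lambda_k/\sigma_k$ and $k\lambda_k^{1/(3p)}$ are bounded, Corollary 2 follows. ∎

### A.6 Proof of Theorem 2

We construct a path of three-point laws along which the leading eigenfunction turns through a right angle.

Identify $\mathbb R^2$ with $\mathbb C$. Let $y\mapsto\delta_y$ be an injective real-linear map into the affine functions on $D$ with integral zero. For small $y$, the density $f_y=u+\delta_y$ belongs to $\mathcal F_\kappa$. Lemma 1(iii) and injectivity of $\mathcal R$ give
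$$d_{SW}(f_y,f_{y'})\asymp|y-y'| .\tag{20}$$

Put $\mathcal Ly=\mathcal D_u[\delta_y]$. By Lemma 2, $\Psi(f_y)=X_0+\mathcal Ly+R_y$, with $\|R_y\|_\infty\lesssim|y|$ and $\|R_y\|_*\lesssim|y|^2$. Apply Lemma 3(ii) at $\zeta=\Psi(f_y)$ with $\Delta=0$, followed by Proposition 2. For small $t>0$, this gives
$$d_{SW}\big(\Psi^\dagger(X_0+\mathcal Ly+R),f_y\big)\lesssim t^2\quad\text{whenever }|y|,\|R\|_\infty\lesssim t\text{ and }\|R\|_*\lesssim t^2 .\tag{21}$$
Taking $R=0$ and comparing with (20) shows that $\mathcal L$ is injective. After a linear change of the parameter $y$, we may assume that $\mathcal L$ is an isometry into $L^2$.

We also have $\|R_{ty}\|_2=o(t)$ for fixed $y$. Indeed, $r$ and $\mathcal R\delta_y$ are continuous on $(a,b)$, so the implicit function theorem makes $Q_{f_{ty}}(s)$ differentiable in $t$. At every $s$ for which $r$ is differentiable at $Q_0(s)$, the chain rule shows that $\Psi(f_{ty})(s)$ has derivative $\mathcal Ly(s)$ at $t=0$. This covers almost every $s$, and dominated convergence applies because $\|R_{ty}\|_\infty\lesssim t$.

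Let $y_1,y_2,y_3$ be the cube roots of unity. For small $z\in\mathbb C$, define weights by $\sum_j\varpi_j(z)=1$ and $\sum_j\varpi_j(z)y_j=z$. Consider the law that gives mass $\varpi_j(z)$ to $f_{ty_j}$. The points $(\Psi(f_{ty_j})-X_0)/t$ converge to $\mathcal Ly_j$ as $t\to0$. Their affine span can thus be identified isometrically with $\mathbb C$ so that they become points $y_{j,t}\to y_j$. Set
$$T_t(z)=\sum_j\varpi_j(z)\,y_{j,t}^2-\Big(\sum_j\varpi_j(z)\,y_{j,t}\Big)^2 .$$
Diagonalizing a $2\times2$ covariance matrix shows that $\lambda_1-\lambda_2=t^2|T_t(z)|$, and that the leading eigenvector has angle $\frac12\arg T_t(z)$.

The polynomials $T_t$ converge coefficientwise to $\bar z-z^2$, whose real derivative at zero is invertible. By the inverse function theorem, for small $t$ they have uniformly Lipschitz local inverses on a fixed disc about zero, and $T_t^{-1}(0)\to0$. For $0<\sigma\le t^3$ and $0\le\varphi\le\pi/2$, let $\mathfrak F_\varphi$ be the law with
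$$z=T_t^{-1}\big(\sigma t^{-2}e^{2i\varphi}\big).$$
Its eigenvalue gap is $\sigma$, so it belongs to $\mathcal P_\sigma$.

As $t\to0$, uniformly in $\sigma$ and $\varphi$, the weights tend to $1/3$. For a suitable sign, the standardized first score of the $j$th atom is $\xi^{(j)}=\sqrt2\operatorname{Re}(y_je^{-i\varphi})+o(1)$. We have $\zeta_{1,\alpha}=\sum_jc_j\Psi(f_{ty_j})$ with bounded coefficients $c_j=\varpi_j(1+\alpha\xi^{(j)})$. These satisfy
$$\sum_jc_j=1,\qquad\sum_jc_jy_j=\alpha e^{i\varphi}/\sqrt2+o(1).$$
By (20) and (21), the first mode $m^\varphi(\alpha)$ of $\mathfrak F_\varphi$ is within $o(t)$ of $f_{t\alpha e^{i\varphi}/\sqrt2}$, uniformly in $|\alpha|\le\alpha_0$. Fix a sufficiently small $t$ and put $\sigma_*=t^3$. Then $L(m^0,m^{\pi/2})\ge c_1>0$ for all $\sigma\le\sigma_*$. Moreover, the weights are at least $1/4$ and are $C\sigma$-Lipschitz in $\varphi$.

Divide $[0,\pi/2]$ into $J=\lceil A\sigma\sqrt n\rceil$ equal intervals. By the triangle inequality, the endpoints of some interval have modes at distance at least $c_1/J$. The Kullback–Leibler divergence between the corresponding laws of $(f_1,\dots,f_n)$ is at most $Cn\sigma^2/J^2$, which is below $1/2$ for a large constant $A$. By Pinsker's inequality, their total variation distance is at most $1/2$. Passing to finite samples from the $f_i$ cannot increase it.

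Le Cam's two-point argument [15] bounds the sum of the two risks below by the separation times one minus the total variation distance. Every estimator therefore has risk at least
$$\frac{c_1}{4J}\gtrsim\min\Big\{1,\frac1{\sigma\sqrt n}\Big\}$$
under one of the two laws. The matching upper bound follows from Corollary 1 and $L\le\operatorname{diam}D$. ∎
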